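# Lipschitz Safety Filters from Matrix Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix control barrier functions (MCBFs) are enforced through a semidefinite program (CBF-SDP) whose solution is continuous but need not be Lipschitz. This paper gives a replacement that needs no constraint qualification beyond the strict feasibility in the definition of an MCBF. For each $\varepsilon\in(0,1]$, the new filter solves one convex conic program, satisfies the original matrix inequality, and deviates from the nominal input by at most $1+\varepsilon$ times as much as the CBF-SDP. It is locally Lipschitz whenever the dynamics, the derivative of the barrier, the decay function, and the nominal controller are. The sensitivity of its correction to the constraint data is $O(\kappa/\sqrt\varepsilon)$ in the Frobenius norm, where $\kappa$ is a condition number for strict feasibility, with no other dependence on the number of inputs $m$ or the matrix size $p$. For $p\ge2$, a second tuning gives $O(\kappa\sqrt{\log p/\varepsilon})$ in the spectral norm. Among continuous safe feedbacks with the same deviation guarantee, the first order is worst-case optimal for all $m,p\ge2$, and the second is optimal if also $m\ge1+\frac12\log_2p$.

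## I. Introduction

Safety filters based on control barrier functions (CBFs) [1] change a nominal input by the smallest amount that satisfies a barrier inequality. Ong, Xu, Bena, Jabbari, and Ames [2] extended this idea to safe sets described by matrix inequalities, which cover network connectivity and Boolean combinations of constraints. Their main theorem states that a strictly feasible matrix barrier inequality yields a continuous filter, the CBF-SDP, that keeps the safe set forward invariant. The framework has since been carried to higher relative degree [3] and to optimal-decay conditions [4], which weaken the feasibility hypothesis. The regularity established in [4] is again continuity.

Continuity suffices for safety, but it gives neither unique trajectories nor a bound on the amplification of measurement noise. The paper [2] therefore raises Lipschitz continuity as an open problem. The obstruction already appears for quadratic programs. Robinson's strictly feasible example [5] has a non-Lipschitz solution, and the corresponding closed loop can have several trajectories from one state [6]. The general estimate for projections onto moving convex sets is only Hölder of order $1/2$ [7]. The standard route to a Lipschitz estimate for semidefinite programs assumes constraint nondegeneracy [8], which requires at least $j(j+1)/2$ inputs when the constraint matrix has a kernel of dimension $j$.

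An alternative is to modify the filter. The closest work in this direction is [9], which replaces a polyhedral admissible set by a ball inside it, centered at a given Lipschitz admissible controller. The result is Lipschitz, but it can override a nominal input that is already admissible. The work [10] reshapes a polyhedral set to obtain a constraint qualification, and [11], [12] construct smooth controllers for finitely many affine constraints. For general convex sets, a classical Lipschitz selection is the Steiner point of the part of the set lying in a suitable ball around the nominal input [13, Ch. 9]. That point is defined by an integral over the input space, and its Lipschitz estimate grows with the number of inputs.

**Statement of Contributions:** This paper develops a *margin-weighted* safety filter for semidefinite and indefinite MCBFs. Under the hypotheses of [2], the filter is continuous, safe, and within a factor $1+\varepsilon$ of the minimal deviation. Its correction also satisfies an explicit Lipschitz estimate in the constraint data, so locally Lipschitz data give a locally Lipschitz controller (Theorem 1). Implementing it requires no knowledge of a strictly feasible input or of any Lipschitz constant. We then prove a lower bound for every continuous safe feedback with the same deviation guarantee (Theorem 2). For $m,p\ge2$, it matches the upper bound up to a universal factor in the Frobenius norm, and in every Schatten norm of exponent $s\ge2$ if $m\ge1+\frac12\min\{s,\log_2p\}$. It also shows that the loss $\varepsilon$ cannot be removed. The construction applies to the optimal-decay filter of [4] as well.

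Several ingredients are borrowed. We smooth the smallest eigenvalue by dual regularization, following Nesterov [14], and use the uniform convexity inequality of Ball, Carlen, and Lieb [15]. Costs in the form of a ratio appear in multiplicative barrier methods [16] and in [11]. The lower bound combines a variant of Robinson's example with a hypercube argument in the style of Enflo [17]. Trade-offs between approximation ratios and Lipschitz constants have been studied for graph algorithms in [18].

## II. Background on Matrix Safety Filters

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^p$ for the real symmetric $p\times p$ matrices, and $X\cdot Y=\operatorname{tr}(XY)$. The Schatten norm $\|X\|_s$ is the $\ell_s$ norm of the eigenvalues of $X$. Thus $s=2$ gives the Frobenius norm and $s=\infty$ the spectral norm. If $1/r+1/s=1$, then $\|\cdot\|_r$ and $\|\cdot\|_s$ are dual. A linear map $\mathcal A:\mathbb R^m\to\mathbb S^p$ has adjoint $\mathcal A^*$ and norm $\|\mathcal A\|_s=\max_{\|v\|\le1}\|\mathcal Av\|_s$. We write $\alpha\in\mathcal K^{\rm e}$ if $\alpha:\mathbb R\to\mathbb R$ is continuous and strictly increasing with $\alpha(0)=0$. The matrix $\alpha(X)$ is obtained by applying $\alpha$ to the eigenvalues of $X$.

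For $1<r\le2$, it follows from [15, Thm. 1] that

$$
\|X+Y\|_r^2+\|X-Y\|_r^2\ge2\|X\|_r^2+2(r-1)\|Y\|_r^2. \tag{1}
$$

For $r=2$, this is the parallelogram law.

### B. Matrix Barrier Conditions

Consider the control-affine system

$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{2}
$$

with $f$ and $g$ continuous. Let $H:\mathbb R^n\to\mathbb S^p$ be continuously differentiable, and let $\dot H(x,u)$ be its derivative along (2). Given $\alpha\in\mathcal K^{\rm e}$ and $c_\perp\ge0$, we treat both types of safe set $\mathcal C$ from [2], each with its decay term $\Gamma$:

- *Semidefinite case:* $\mathcal C=\{x\mid H(x)\succeq0\}$ and $\Gamma=\alpha(H)$. A linear $\alpha$ gives the exponential case.
- *Indefinite case:* $\mathcal C=\{x\mid\lambda_{\max}(H(x))\ge0\}$ and $\Gamma=\alpha(\lambda_{\max}(H))I+c_\perp(\lambda_{\max}(H)I-H)$.

An input $u$ is *admissible* at $x$ if

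$$
\dot H(x,u)+\Gamma(x)\succeq0. \tag{3}
$$

**Definition 1** *(MCBF [2]):* The function $H$ is a **matrix control barrier function** for (2) if, at every $x\in\mathcal C$, some input makes the left side of (3) positive definite.

A set is *forward invariant* if every solution starting in it stays in it throughout its interval of existence. The following fact is from [2]. We include a short proof.

**Lemma 1** *(Barrier Condition):* If $k$ is continuous and admissible on an open set containing $\mathcal C$, then $u=k(x)$ renders $\mathcal C$ forward invariant.

*Proof.* Along a solution starting in $\mathcal C$, let $\lambda(t)$ be the smallest eigenvalue of $H(x(t))$ in the semidefinite case and the largest in the indefinite case. If $\lambda(t)<0$ and $w$ is a corresponding unit eigenvector, then (3) gives $w^\top\dot Hw\ge-\alpha(\lambda(t))>0$ at time $t$. Suppose $\lambda(t^*)<0$.

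In the semidefinite case, let $t_1>0$ minimize $\lambda$ on $[0,t^*]$, with eigenvector $w$. Then $w^\top H(x(t))w$ is minimal over $[0,t_1]$ at $t_1$. Its derivative there is nonpositive, a contradiction.

In the indefinite case, choose $t_0<t^*$ such that $\lambda<0$ on $[t_0,t^*]$ and $\lambda(t_0)>\lambda(t^*)$. Let $t_1<t^*$ maximize $\lambda$ on this interval, with eigenvector $w$. Then $w^\top H(x(t))w$ is maximal over $[t_1,t^*]$ at $t_1$, which gives the same contradiction. ∎

### C. The CBF-SDP and Its Data

Given a continuous nominal controller $k_{\rm d}$, the CBF-SDP is

$$
k_0(x)=\operatorname*{argmin}_{u\in\mathbb R^m}\ \|u-k_{\rm d}(x)\|^2\quad\text{s.t.}\quad\dot H(x,u)+\Gamma(x)\succeq0. \tag{4}
$$

For an MCBF, [2, Thms. 1–3] state that $k_0$ is continuous near $\mathcal C$ and renders $\mathcal C$ forward invariant.

In terms of the *correction* $v=u-k_{\rm d}(x)$, the constraint reads $B(x)+\mathcal A(x)v\succeq0$, where

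$$
B(x)=\dot H(x,k_{\rm d}(x))+\Gamma(x),\qquad
\mathcal A(x)v=\sum_{i=1}^mv_i\,L_{g_i}H(x).
$$

Here $L_{g_i}H$ is the derivative of $H$ along the $i$-th column of $g$. We call $(B,\mathcal A)$ the *data*. A pair of data is *strictly feasible* if $B+\mathcal Av\succ0$ for some $v$. Its *minimal deviation* and *condition number* are then

$$
d=\min_{B+\mathcal Av\succeq0}\|v\|,\qquad
\kappa=\inf_{B+\mathcal Av\succ0}\frac{\|v\|}{\lambda_{\min}(B+\mathcal Av)}.
$$

Let $\mathcal E$ be the set of states with strictly feasible data. On this set, $d(x)=\|k_0(x)-k_{\rm d}(x)\|$.

## III. Margin-Weighted Safety Filters

The filter developed here divides the cost of a correction by a small power of the margin with which it satisfies (3). Throughout this section, we fix $\varepsilon\in(0,1]$ and $s\in[2,\infty)$, and set

$$
\eta=\frac{\varepsilon}{1+\varepsilon},\qquad r=\frac{s}{s-1},\qquad\mu=r-1=\frac1{s-1}.
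$$

### A. A Smooth Margin

The obvious margin, $\lambda_{\min}$, is nonsmooth where eigenvalues merge. To smooth it, let $\mathcal P=\{P\in\mathbb S^p\mid P\succeq0,\ \operatorname{tr}P=1\}$ and define

$$
\nu(P)=1-\tfrac12\|P\|_r^2,\qquad
\psi(M)=\min_{P\in\mathcal P}\frac{P\cdot M}{\nu(P)}. \tag{5}
$$

For $P,Q\in\mathcal P$, we have $\|P\|_r\le1$ and $\|Q\|_r\le1$, and hence

$$
\tfrac12\le\nu(P)\le1,\qquad|\nu(P)-\nu(Q)|\le\|P-Q\|_r. \tag{6}
$$

**Lemma 2** *(Properties of the Margin):* The function $\psi$ is concave and continuous, and the following hold.

(a) $\psi(M)>0$ if and only if $M\succ0$. In that case, $\lambda_{\min}(M)\le\psi(M)\le2\lambda_{\min}(M)$.

(b) If $M\succ0$, the minimizer $P$ in (5) is unique and $\nabla\psi(M)=P/\nu(P)$. With $\tau=\psi(M)$,

$$
Q\cdot M\ge\tau\nu(Q)+\frac{\mu\tau}{2}\|Q-P\|_r^2\qquad\forall Q\in\mathcal P. \tag{7}
$$

(c) For $\tau>0$, we have $\psi(M)\ge\tau$ if and only if some $Y\in\mathbb S^p$ satisfies

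$$
M+Y\succeq\Big(\tau+\frac{\|Y\|_s^2}{2\tau}\Big)I.
$$

*Proof.* The function $\psi$ is a finite-valued minimum of linear functions, so it is concave and continuous. Part (a) follows from (6) and $\min_{P\in\mathcal P}P\cdot M=\lambda_{\min}(M)$.

For (b), let $P$ be any minimizer. The function $\phi(Q)=Q\cdot M-\tau\nu(Q)$ is nonnegative on $\mathcal P$ and vanishes at $P$. Applying (1) to $(Q+P)/2$ and $(Q-P)/2$ gives

$$
\phi(Q)\ge2\phi\Big(\frac{P+Q}{2}\Big)+\frac{\mu\tau}{4}\|Q-P\|_r^2.
$$

Iterating this inequality and using $\phi\ge0$ yields (7), because $\frac14(1+\frac12+\frac14+\cdots)=\frac12$. In particular, $P$ is unique. By Danskin's theorem, a minimum of linear functions with coefficients in a compact set is differentiable wherever the minimizing coefficient is unique, and that coefficient is its gradient.

For (c), the inequality $\psi(M)\ge\tau$ is equivalent to

$$
\min_{P\in\mathcal P}\Big\{P\cdot M+\frac\tau2\|P\|_r^2\Big\}\ge\tau.
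$$

By duality of the norms, $\frac\tau2\|P\|_r^2=\max_Y\{P\cdot Y-\|Y\|_s^2/(2\tau)\}$. For $P\in\mathcal P$, this maximum is attained in the compact ball $\|Y\|_s\le\tau$. The minimax theorem therefore shows that the left side above equals $\max_Y\{\lambda_{\min}(M+Y)-\|Y\|_s^2/(2\tau)\}$. ∎

Part (c) allows the margin to be imposed through a single linear matrix inequality (LMI) of the original size.

### B. The Filter

**Definition 2** *(Margin-Weighted Filter):* For $x\in\mathcal E$, the **margin-weighted filter** $k_\varepsilon(x)$ is the $u$-component of a solution of

$$
\begin{aligned}
\min_{u\in\mathbb R^m,\ Y\in\mathbb S^p,\ c,\tau,\omega\ge0}\quad&c\\
\text{s.t.}\quad&\dot H(x,u)+\Gamma(x)+Y\succeq(\tau+\omega)I,\\
&\|Y\|_s^2\le2\tau\omega,\\
&\|u-k_{\rm d}(x)\|\le c^{1-\eta}\tau^{\eta}.
\end{aligned} \tag{8}
$$

This is a convex conic program. The last constraint is a power cone, and for $s=2$ the middle one is a rotated second-order cone. Written in the correction $v$, the program depends only on $(B,\mathcal A)$. The next two propositions hold for arbitrary strictly feasible data.

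**Proposition 1** *(Optimality Conditions):* Let $(B,\mathcal A)$ be strictly feasible. If $B\succeq0$, the only optimal correction in (8) is $v=0$. Otherwise, optimal corrections exist, and each of them satisfies $v\ne0$ and $M:=B+\mathcal Av\succ0$. Moreover, let $a=\|v\|$, $\tau=\psi(M)$, and let $P$ be the minimizer in (5). Then there is $z>0$ such that

$$
v=z\,\mathcal A^*P,\qquad zP\cdot M=z\tau\nu(P)=\eta a^2, \tag{9}
$$

$$
-zP\cdot B=(1-\eta)a^2,\qquad z\le\kappa a,\qquad a\le(1+\varepsilon)d. \tag{10}
$$

*Proof.* If $B\succeq0$, setting $v,Y,c,\tau,\omega$ to zero is feasible, and $c=0$ forces $v=0$.

Suppose $B\not\succeq0$, so that $d>0$. A feasible point with $\tau=0$ would have $v=0$, $Y=0$, and $B\succeq\omega I$, which is impossible. Hence $\tau>0$. By Lemma 2(c), the variables $Y$ and $\omega$ can be chosen feasibly exactly when $\tau\le\psi(B+\mathcal Av)$. The program thus reduces to minimizing

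$$
J(v)=\frac{\|v\|^{1+\varepsilon}}{\psi(B+\mathcal Av)^{\varepsilon}}
$$

over the nonempty open set where $B+\mathcal Av\succ0$. On this set $\|v\|\ge d$, so $J$ tends to infinity at its boundary. Since $\psi(B+\mathcal Av)$ grows at most linearly, $J$ also tends to infinity with $\|v\|$. A minimizer therefore exists.

By Lemma 2(b), the equation $\nabla\log J(v)=0$ reads

$$
\frac{(1+\varepsilon)v}{a^2}=\frac{\varepsilon\,\mathcal A^*P}{\tau\nu(P)}.
$$

This gives (9) with $z=\eta a^2/(\tau\nu(P))$. Next, $a^2=zP\cdot\mathcal Av=\eta a^2-zP\cdot B$, which is the first claim in (10). Consequently, every $\bar v\in\mathbb R^m$ satisfies

$$
a\|\bar v\|\ge v^\top\bar v=zP\cdot(B+\mathcal A\bar v)+(1-\eta)a^2.
$$

For strictly feasible $\bar v$, this gives $a\|\bar v\|\ge z\lambda_{\min}(B+\mathcal A\bar v)$, and hence $z\le\kappa a$. For the feasible $\bar v$ of least norm, it gives $ad\ge(1-\eta)a^2$, that is, $a\le(1+\varepsilon)d$. ∎

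The second identity in (9) is what makes the filter self-tuning. It keeps the complementarity gap $zP\cdot M$ at a fixed fraction of $\|v\|^2$, so the smoothing disappears as the nominal input becomes admissible.

### C. Sensitivity Analysis

Given two strictly feasible pairs $(B,\mathcal A)$ and $(B',\mathcal A')$, we write

$$
\bar\kappa=\max\{\kappa,\kappa'\},\qquad
\varrho_s=\|B-B'\|_s+2\min\{d,d'\}\,\|\mathcal A-\mathcal A'\|_s.
$$

**Proposition 2** *(Lipschitz Estimate):* Any optimal corrections $v$ and $v'$ for two strictly feasible pairs satisfy

$$
\|v-v'\|\le6\,\bar\kappa\sqrt{s/\varepsilon}\;\varrho_s. \tag{11}
$$

In particular, the optimal correction is unique.

*Proof.* Primes denote the quantities of Proposition 1 for the second pair. By symmetry, assume $a'=\|v'\|\le\|v\|=a$. There is nothing to prove if $a=0$. If $a'=0<a$, then $B'\succeq0$, and (10) gives

$$
(1-\eta)a^2=-zP\cdot B\le zP\cdot(B'-B)\le\bar\kappa a\|B-B'\|_s.
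$$

Thus $a\le2\bar\kappa\varrho_s$, which implies (11).

Now let $a'>0$. Write $\nu=\nu(P)$, and define

$$
Z=zP,\qquad\zeta=z/a,\qquad b=\zeta\nu,
$$

with the same definitions for the second pair. By (6) and (10), the numbers $\zeta,\zeta',b,b'$ lie in $(0,\bar\kappa]$. Set

$$
\delta=\|P-P'\|_r,\qquad\beta=|b-b'|/\bar\kappa,\qquad\Delta=v-v'.
$$

*Step 1: An upper bound on $(Z-Z')\cdot(M-M')$.* Using (7) for each pair, we obtain

$$
Z'\cdot M+Z\cdot M'\ge z'\tau\nu'+z\tau'\nu+\frac\mu2(z'\tau+z\tau')\delta^2.
$$

From (9), $\tau=\eta a/b$ and $\tau'=\eta a'/b'$. Therefore

$$
z'\tau\nu'+z\tau'\nu=\eta aa'\Big(\frac{b'}b+\frac b{b'}\Big)
=\eta aa'\Big(2+\frac{(b-b')^2}{bb'}\Big)\ge\eta aa'(2+\beta^2).
$$

Since $\nu,\nu'\le1$, this also shows $z'\tau+z\tau'\ge2\eta aa'$. Combining these bounds with $Z\cdot M=\eta a^2$ and $Z'\cdot M'=\eta a'^2$ gives

$$
\begin{aligned}
(Z-Z')\cdot(M-M')&\le\eta(a-a')^2-\eta aa'(\beta^2+\mu\delta^2)\\
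&\le\eta\|\Delta\|^2-\eta a'^2(\beta^2+\mu\delta^2).
\end{aligned} \tag{12}
$$

*Step 2: A lower bound on the same product.* Let $E=B-B'+(\mathcal A-\mathcal A')v'$, so that $M-M'=E+\mathcal A\Delta$. By (9), $\mathcal A^*(Z-Z')=\Delta-(\mathcal A-\mathcal A')^*Z'$. Hence

$$
(Z-Z')\cdot(M-M')=\|\Delta\|^2+(Z-Z')\cdot E-Z'\cdot(\mathcal A-\mathcal A')\Delta.
$$

By (10), $a'=\min\{a,a'\}\le2\min\{d,d'\}$. It follows that $\|E\|_s\le\varrho_s$ and $a'\|\mathcal A-\mathcal A'\|_s\le\varrho_s$. Since $\|Z'\|_r\le\bar\kappa a'$, we conclude that

$$
(Z-Z')\cdot(M-M')\ge\|\Delta\|^2-\varrho_s\|Z-Z'\|_r-\bar\kappa\varrho_s\|\Delta\|. \tag{13}
$$

*Step 3: The change in the multiplier.* The identity $(\zeta-\zeta')\nu=b-b'+\zeta'(\nu'-\nu)$ and (6) give $|\zeta-\zeta'|\le2\bar\kappa(\beta+\delta)$. We decompose

$$
Z-Z'=(a-a')\zeta P+a'(\zeta-\zeta')P+a'\zeta'(P-P')
$$

to obtain

$$
\|Z-Z'\|_r\le\bar\kappa\big(\|\Delta\|+2a'\beta+3a'\delta\big). \tag{14}
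$$

*Step 4: Conclusion.* Put $K=\bar\kappa\varrho_s$. Together, (12)–(14) yield

$$
(1-\eta)\|\Delta\|^2\le2K\|\Delta\|+\big(2Ka'\beta-\eta a'^2\beta^2\big)+\big(3Ka'\delta-\eta\mu a'^2\delta^2\big).
$$

Completing squares bounds the two parentheses by $K^2/\eta$ and $9K^2/(4\eta\mu)$. Since $1/\mu=s-1$, their sum is at most $9sK^2/(4\eta)$. Multiplying by $1+\varepsilon$ gives

$$
\|\Delta\|^2\le2(1+\varepsilon)K\|\Delta\|+\frac{9s}{4\varepsilon}(1+\varepsilon)^2K^2.
$$

Therefore

$$
\|\Delta\|\le(1+\varepsilon)\Big(2+\frac32\sqrt{s/\varepsilon}\Big)K\le6\sqrt{s/\varepsilon}\,K,
$$

where we used $\varepsilon\le1$ and $s/\varepsilon\ge2$. Uniqueness follows by taking the two pairs equal. ∎

Proposition 2 is a global estimate. It does not require the two pairs to be close, and it makes no assumption on active constraints or eigenvalue multiplicities.

### D. Safety with a Lipschitz Controller

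**Theorem 1** *(Lipschitz Safety from MCBFs):* Consider system (2) with $f$, $g$, and $k_{\rm d}$ continuous. Let $H$ be an MCBF, semidefinite or indefinite, and let $\varepsilon\in(0,1]$ and $s\in[2,\infty)$. Then $\mathcal E$ is an open neighborhood of $\mathcal C$, the filter $k_\varepsilon$ is uniquely defined on $\mathcal E$, and the following hold.

(i) The filter is continuous and admissible, and it renders $\mathcal C$ forward invariant.

(ii) For every $x\in\mathcal E$,

$$
\|k_\varepsilon(x)-k_{\rm d}(x)\|\le(1+\varepsilon)d(x),\qquad
\|k_\varepsilon(x)-k_0(x)\|\le\sqrt{3\varepsilon}\,d(x).
$$

In particular, $k_\varepsilon=k_{\rm d}$ wherever $k_{\rm d}$ is admissible.

(iii) The correction $v_\varepsilon=k_\varepsilon-k_{\rm d}$ satisfies

$$
\|v_\varepsilon(x)-v_\varepsilon(x')\|\le6\,\bar\kappa\sqrt{s/\varepsilon}\;\varrho_s\qquad\forall x,x'\in\mathcal E,
$$

where $\bar\kappa$ and $\varrho_s$ are computed from the data at $x$ and $x'$.

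(iv) If $f$, $g$, $\partial H/\partial x$, $\alpha$, and $k_{\rm d}$ are locally Lipschitz, then $k_\varepsilon$ is locally Lipschitz on $\mathcal E$. The closed-loop system then has a unique maximal solution from every state in $\mathcal E$.

*Proof.* The map $X\mapsto\alpha(X)$ is continuous, because $\alpha$ is a uniform limit of polynomials on each compact interval. Hence the data are continuous in $x$.

Given $x_0\in\mathcal E$, choose a strictly feasible $\bar v$. For some $\lambda>0$, we have $B(x)+\mathcal A(x)\bar v\succeq\lambda I$ for all $x$ near $x_0$. Thus $\mathcal E$ is open, and near $x_0$ we have $d\le\|\bar v\|$ and $\kappa\le\|\bar v\|/\lambda$. Definition 1 gives $\mathcal C\subset\mathcal E$.

Propositions 1 and 2 give existence, uniqueness, admissibility, the first bound in (ii), and (iii). Since $d$ and $\kappa$ are locally bounded, (iii) implies continuity. Lemma 1 then completes (i).

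The vector $v_0=k_0-k_{\rm d}$ is the least-norm element of a convex set containing $v_\varepsilon$, so $v_0^\top(v_\varepsilon-v_0)\ge0$. Hence

$$
\|v_\varepsilon-v_0\|^2\le\|v_\varepsilon\|^2-d^2\le(2\varepsilon+\varepsilon^2)d^2\le3\varepsilon d^2,
$$

which completes (ii).

For (iv), let $X$ and $X'$ have orthonormal eigenvectors $w_i$ and $w_j'$, with eigenvalues $\lambda_i$ and $\lambda_j'$. Then

$$
\|\alpha(X)-\alpha(X')\|_2^2=\sum_{i,j}\big(\alpha(\lambda_i)-\alpha(\lambda_j')\big)^2(w_i^\top w_j')^2.
$$

Comparison with the same identity for $\|X-X'\|_2^2$ shows that $X\mapsto\alpha(X)$ is locally Lipschitz. The function $\lambda_{\max}$ is Lipschitz as well. The data are therefore locally Lipschitz, and by (iii) so is $k_\varepsilon$. Uniqueness of solutions follows from the Picard–Lindelöf theorem. ∎

Parts (i)–(iii) use only the hypotheses of [2]. For $s=2$, the constant in (iii) is less than $9\bar\kappa/\sqrt\varepsilon$, so the dimensions can enter it only through $\bar\kappa$. A larger exponent is useful when the data are measured in the spectral norm.

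**Corollary 1** *(All Schatten Norms):* Let $s\in[2,\infty]$ and $s_p=\min\{s,\max\{2,\log_2p\}\}$. Under the hypotheses of Theorem 1, the filter built with exponent $s_p$ satisfies

$$
\|v_\varepsilon(x)-v_\varepsilon(x')\|\le12\,\bar\kappa\sqrt{s_p/\varepsilon}\;\varrho_s\qquad\forall x,x'\in\mathcal E. \tag{15}
$$

*Proof.* If $s_p=s$, this follows from Theorem 1. Otherwise $s_p\ge\log_2p$, so $\|X\|_{s_p}\le p^{1/s_p}\|X\|_\infty\le2\|X\|_s$. Hence $\varrho_{s_p}\le2\varrho_s$. ∎

## IV. Limits of Lipschitz Safety Filtering

We next ask whether another controller could be less sensitive while offering the same deviation guarantee. The competitor below may depend on the state in any continuous way, and it is not required to come from an optimization problem.

**Theorem 2** *(Lower Bound):* Let $m,p\ge2$ and $s\in[2,\infty]$, and set

$$
\ell=\min\{m-1,\lfloor\log_2p\rfloor,\lfloor s\rfloor\}.
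$$

There exist a system (2) with $m$ inputs and affine $f$ and $g$, and an affine $p\times p$ exponential MCBF, with the following property for $k_{\rm d}=0$.

Let $\varepsilon\in(0,1]$. Let $k$ be any feedback that is continuous near $\mathcal C$, renders $\mathcal C$ forward invariant, and satisfies $\|k(x)\|\le(1+\varepsilon)d(x)$ on $\mathcal C$. Then there are states $x,x'\in\mathcal C$ of norm at most $6\sqrt\varepsilon$, with $\bar\kappa\varrho_s>0$, such that

$$
\|k(x)-k(x')\|\ge\frac1{36}\,\bar\kappa\sqrt{\ell/\varepsilon}\;\varrho_s,\qquad
\|k(x)-k(x')\|\ge\frac{\|x-x'\|}{8\sqrt\varepsilon}. \tag{16}
$$

*Proof.* Let the state be $x=(\xi,w,\gamma,q)\in\mathbb R\times\mathbb R^\ell\times\mathbb R\times\mathbb R^\ell$. Write $y=(u_2,\dots,u_{\ell+1})$, and consider

$$
\dot\xi=u_1-1,\qquad\dot w=\gamma y-q,\qquad\dot\gamma=0,\qquad\dot q=0.
$$

Let $H$ be diagonal, with the $2^\ell$ entries

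$$
h_\theta(x)=\xi-\theta^\top w/\sqrt\ell,\qquad\theta\in\{-1,1\}^\ell,
$$

and with any remaining entries equal to one. Take $\alpha(\lambda)=\lambda$. At every state, a large $u_1$ makes (3) strict, so $H$ is an exponential MCBF.

For each $\sigma\in\{-1,1\}^\ell$, define

$$
x_\sigma=\big(0,\ 0,\ 4\sqrt\varepsilon,\ 4\varepsilon\sigma/\sqrt\ell\big),\qquad
\bar y_\sigma=\sqrt{\varepsilon/\ell}\;\sigma.
$$

These states lie in $\mathcal C$, have norm at most $6\sqrt\varepsilon$, and share the same map $\mathcal A$. Every $h_\theta$ vanishes at $x_\sigma$, so (3) there says that $\dot h_\theta\ge0$ for all $\theta$. Equivalently,

$$
u_1\ge1+4\sqrt{\varepsilon/\ell}\;\|y-\bar y_\sigma\|_1, \tag{17}
$$

where $\|\cdot\|_1$ is the vector $\ell_1$ norm. By Peano's theorem, the closed loop has a continuously differentiable solution from $x_\sigma$. This solution stays in $\mathcal C$, so $k(x_\sigma)$ must satisfy (17).

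Set the unused inputs to zero. The input $(u_1,y)=(1,\bar y_\sigma)$ is admissible, so $d(x_\sigma)\le\sqrt{1+\varepsilon}$. The input $(2,\bar y_\sigma)$ makes the left side of (3) equal to $I$, so $\kappa(x_\sigma)\le\sqrt5$.

Let $y(\sigma)$ be the $y$-component of $k(x_\sigma)$. The deviation guarantee gives $u_1\le(1+\varepsilon)^{3/2}\le1+2\varepsilon$. By (17), $\|y(\sigma)-\bar y_\sigma\|_1\le\frac12\sqrt{\ell\varepsilon}$. Since $\sigma^\top\bar y_\sigma=\sqrt{\ell\varepsilon}$, we obtain

$$
\sigma^\top y(\sigma)\ge\tfrac12\sqrt{\ell\varepsilon}\qquad\forall\sigma.
$$

Let $\sigma^i$ denote $\sigma$ with its $i$-th sign reversed. Averaging over a uniformly chosen $\sigma$ yields

$$
\sum_{i=1}^\ell\mathbb E\big[\sigma_i\big(y_i(\sigma)-y_i(\sigma^i)\big)\big]
=2\,\mathbb E\big[\sigma^\top y(\sigma)\big]\ge\sqrt{\ell\varepsilon}.
$$

Hence, for some $\sigma$ and $i$, the states $x=x_\sigma$ and $x'=x_{\sigma^i}$ satisfy

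$$
\|k(x)-k(x')\|\ge\sqrt{\varepsilon/\ell}.
$$

These states are at distance $8\varepsilon/\sqrt\ell$, which gives the second inequality in (16). The matrix $B(x)-B(x')$ is diagonal, with $2^\ell$ entries of magnitude $8\varepsilon/\ell$ and all others zero. Since $\ell\le s$,

$$
0<\varrho_s=2^{\ell/s}\,\frac{8\varepsilon}{\ell}\le\frac{16\varepsilon}{\ell}.
$$

Moreover, $B(x)\not\succeq0$ by (17), so $\bar\kappa>0$ by (10). The first inequality in (16) now follows from $\bar\kappa\le\sqrt5$ and $16\sqrt5<36$. ∎

If $m\ge1+s_p/2$, then $\ell\ge s_p/2$, and the bounds (15) and (16) differ by a universal factor. The optimal worst-case coefficient of $\bar\kappa\varrho_s$ is therefore:

| Norm on the data | Range | Optimal order |
|---|---|---|
| Frobenius | $m,p\ge2$ | $1/\sqrt\varepsilon$ |
| Schatten-$s$, $s\ge2$ | $p\ge2$, $m\ge1+s_p/2$ | $\sqrt{\min\{s,\log p\}/\varepsilon}$ |
| Spectral | $m,p\ge2$, $m\ge1+\frac12\log_2p$ | $\sqrt{\log p/\varepsilon}$ |

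We do not claim optimality for smaller $m$.

## V. Further Discussions

### A. Relation to the CBF-SDP

By Theorem 1(ii), $k_\varepsilon\to k_0$ locally uniformly as $\varepsilon\to0$. Theorem 1 therefore contains the continuity theorem of [2]. For locally Lipschitz data, parts (ii) and (iii) give, locally,

$$
\|k_0(x)-k_0(x')\|\le C\big(\sqrt\varepsilon+\|x-x'\|/\sqrt\varepsilon\big)
$$

with $C$ independent of $\varepsilon$. Taking $\varepsilon=\|x-x'\|$ recovers the classical Hölder exponent $1/2$.

Theorem 1 does not assert that $k_0$ itself is Lipschitz, and that assertion would be false. The CBF-SDP meets the hypotheses of Theorem 2 for every $\varepsilon$, so in that example it is not Lipschitz on any neighborhood of the origin.

### B. Differentiability

Lipschitz continuity cannot be strengthened to differentiability under the deviation guarantee. Take $\dot x=u$, $H(x)=x$, $\alpha(\lambda)=\lambda$, and $k_{\rm d}=-1$, so that $d(x)=\max\{1-x,0\}$. Any admissible filter with the guarantee has zero correction for $x\ge1$, and correction at least $1-x$ for $x<1$. It is not differentiable at $x=1$.

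### C. Computation

For rational $\varepsilon$ and $s$, the two nonlinear constraints in (8) are semidefinite representable [19], so the filter can be written as an SDP. Its main added cost is the matrix variable $Y$. If the data are block diagonal, $Y$ can be given the same structure, because deleting off-diagonal blocks preserves semidefiniteness and does not increase $\|Y\|_s$. We have not studied solver times.

## VI. Applications

### A. Optimal-Decay Filters

The optimal-decay filter of [4] introduces a variable $\Omega\in\mathbb R^{p\times p}$ and a weight $\rho>0$. It minimizes $\|u-k_{\rm d}(x)\|^2+\rho\|\Omega-\Omega_{\rm d}\|_F^2$, with $\Omega_{\rm d}$ constant and $\|\cdot\|_F$ the Frobenius norm, subject to

$$
\dot H(x,u)+\Omega^\top\alpha(H(x))+\alpha(H(x))\Omega\succeq0. \tag{18}
$$

The set $\mathcal C=\{x\mid H(x)\succeq0\}$ is called *well-posed* if, at each $x\in\mathcal C$ where $H(x)$ is singular, some $u$ makes $\dot H(x,u)$ positive definite on $\ker H(x)$.

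We use two results of [4], which assume smooth $f,g$ and a locally Lipschitz $\alpha\in\mathcal K^{\rm e}$. Well-posedness implies that (18) is strictly feasible near $\mathcal C$ [4, Thm. 3]. Any continuous pair $(k,\Omega)$ satisfying (18) near $\mathcal C$ renders $\mathcal C$ forward invariant [4, Thm. 2].

**Corollary 2** *(Lipschitz Optimal Decay):* Suppose that $f,g$ are smooth, that $\partial H/\partial x$, $\alpha$, and $k_{\rm d}$ are locally Lipschitz, and that $\mathcal C$ is well-posed. Apply (8) to the LMI (18), with correction $v=(u-k_{\rm d},\sqrt\rho\,(\Omega-\Omega_{\rm d}))$. The resulting filter is locally Lipschitz near $\mathcal C$, renders $\mathcal C$ forward invariant, and has cost at most $(1+\varepsilon)^2$ times the optimum.

*Proof.* The data of (18) are locally Lipschitz and strictly feasible near $\mathcal C$. As in the proof of Theorem 1, Propositions 1 and 2 give admissibility, the cost bound, and local Lipschitz continuity. Invariance follows from [4, Thm. 2]. ∎

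Here the correction has $m+p^2$ components, a number that does not appear in (11).

### B. Boolean Compositions and Input Limits

For $H=\operatorname{diag}(h_1,\dots,h_p)$, the semidefinite case describes the conjunction of the constraints $h_i\ge0$, and the indefinite case describes their disjunction. Whenever $H$ is an MCBF with the regularity in Theorem 1(iv), either composition has a locally Lipschitz filter on the exact safe set. No linear independence of gradients is needed. With $s=2$ and diagonal $Y$, program (8) consists of linear inequalities, one second-order cone, and one power cone.

Input limits given by an LMI can be appended to (3) as another block, provided the combined inequality is strictly feasible on $\mathcal C$. Propositions 1 and 2 apply to the combined data, and Lemma 1 uses only the barrier block.

## VII. Conclusion

We have shown that the strict feasibility defining an MCBF, together with locally Lipschitz data, is enough for a locally Lipschitz safety filter computed by one convex program. The filter enforces the original barrier inequality, leaves admissible nominal inputs unchanged, and exceeds the minimal deviation by a factor of at most $1+\varepsilon$. Its sensitivity has the optimal worst-case order in the ranges given in Section IV. Future work includes testing the filter numerically and finding sharper estimates for large networks, where $\kappa$ may itself grow with the number of agents.

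## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[2] P. Ong, Y. Xu, R. M. Bena, F. Jabbari, and A. D. Ames, "Matrix control barrier functions," arXiv:2508.11795, 2025.

[3] S. G. Gessow, P. Ong, A. D. Ames, and B. T. Lopez, "High-order matrix control barrier functions: Well-posedness and feasibility via matrix relative degree," arXiv:2604.03450, 2026.

[4] S. G. Gessow, A. Wu, A. D. Ames, and B. T. Lopez, "Optimal decay matrix control barrier functions: Soundness and completeness for matrix safety constraints," arXiv:2610.18675, 2026.

[5] S. M. Robinson, "Generalized equations and their solutions, part II: Applications to nonlinear programming," *Mathematical Programming Study*, vol. 19, 1982.

[6] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," *European Journal of Control*, art. 101098, 2025.

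[7] J. W. Daniel, "The continuity of metric projections as functions of the data," *Journal of Approximation Theory*, vol. 12, 1974.

[8] D. Sun, "The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications," *Mathematics of Operations Research*, vol. 31, 2006.

[9] D. R. Agrawal, H. Lee, and D. Panagou, "Reformulations of quadratic programs for Lipschitz continuity," arXiv:2508.18530, 2025.

[10] S. Wu, T. Liu, Y. Hong, Z.-P. Jiang, and T. Chai, "Feasible-set reshaping for constraint qualification in optimization-based control," arXiv:2512.12600, 2025.

[11] P. Mestres, J. Cortés, and E. D. Sontag, "Universal formulas for safe control and their neural network approximations," arXiv:2505.24744, 2025.

[12] P. Ong, M. H. Cohen, A. D. Ames, and J. Cortés, "Construction of universal safe stabilizing formulas with weighted centroid methodology," arXiv:2611.29089, 2026.

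[13] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, 1990.

[14] Yu. Nesterov, "Smoothing technique and its applications in semidefinite optimization," *Mathematical Programming*, vol. 110, 2007.

[15] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, vol. 115, 1994.

[16] M. Iri and H. Imai, "A multiplicative barrier function method for linear programming," *Algorithmica*, vol. 1, 1986.

[17] P. Enflo, "On the nonexistence of uniform homeomorphisms between $L_p$-spaces," *Arkiv för Matematik*, vol. 8, 1969.

[18] S. Kumabe and Y. Yoshida, "Lipschitz continuous algorithms for graph problems," *IEEE Symposium on Foundations of Computer Science*, 2023.

[19] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.
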